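# The Exact Bandwidth Range of the Integral-Operator Estimator of the Order of a Non-Parametric Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a hidden Markov model with an invertible transition matrix and linearly independent emission densities on $\mathbb R^d$ is the rank of an integral operator. Du Roy de Chaumaray, El Kolei, Etienne and Marbac estimate it by thresholding tail sums of the squared singular values of a kernel estimator of this operator. Their consistency result requires $nh^{2d}\to\infty$, where $h$ is the bandwidth. We determine exactly how far this condition can be relaxed, for deterministic thresholds, bandwidths tending to zero, and either regular histograms or a class of non-negative kernels containing the Gaussian one.

For square integrable emission densities, a consistent threshold exists if and only if $\liminf nh^{3d/2}>0$. For densities in $L^p$, $2\le p<\infty$, the exponent is $d(1+1/p)$. For bounded densities, the condition is $nh^d\gg\sqrt{\ln n/\ln\ln n}$. Within these ranges the squared threshold is explicit and unique up to $o(1)$. Between the $L^p$ range and the bounded range, we construct a contamination of bounded emission densities that preserves the order but makes all the empirical singular values, along a subsequence, uniformly close to a profile that does not depend on the order.

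## 1. Introduction

In a hidden Markov model (HMM), the observations $Y_t\in\mathbb R^d$ are independent given an unobserved Markov chain $(X_t)$, and the law of $Y_t$ is selected by $X_t$. The number $L$ of hidden states is the order. When the transition matrix is invertible and the emission distributions are linearly independent, the model is identifiable without parametric restrictions (Gassiat et al., 2016).

Lehéricy (2019) gave consistent estimators of $L$ in this setting. One of them thresholds the singular values of the matrix of empirical coefficients of the law of $(Y_t,Y_{t+1})$ in a finite orthonormal family. Abraham et al. (2025) use a related matrix to separate the two states of an HMM with bounded densities.

Building on the work of Kwon and Mbakop (2021) on mixtures, Du Roy de Chaumaray et al. (2022) replace the matrix by an integral operator estimated with a kernel of bandwidth $h$. They prove consistency for $h=n^{-\beta}$ with $0<\beta<1/(2d)$. This restriction comes from bounding the error in Hilbert–Schmidt norm, which amounts to estimating a density in dimension $2d$. They also single out, as an open problem, the choice of a thresholding rule when the number of basis functions grows.

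This paper finds the finest resolution at which their estimator can be made consistent. With $h=h_n\to0$, a deterministic threshold that is consistent on the whole class exists exactly under the following conditions.

| Emission densities | Necessary and sufficient condition | Case $h=n^{-\beta}$ |
|---|---|---|
| square integrable (the original assumption) | $\liminf nh^{3d/2}>0$ | $\beta d\le 2/3$ |
| in $L^p$, $2\le p<\infty$ | $\liminf nh^{d(1+1/p)}>0$ | $\beta d\le p/(p+1)$ |
| bounded | $nh^d\big/\sqrt{\ln n/\ln\ln n}\to\infty$ | $\beta d<1$ |

The order can therefore be recovered at bandwidths for which the $L^2$ error of the underlying density estimator diverges. The results also cover regular histograms, and so answer the question on growing bases for this basis, as far as consistency is concerned.

The obstruction is that a cell containing many observations creates a spurious singular value. This mechanism is known for random graphs, where a vertex of large degree creates a large eigenvalue (Mihail and Papadimitriou, 2002; Chung et al., 2003). For Erdős–Rényi graphs, Krivelevich and Sudakov (2003) showed that the top eigenvalue is asymptotically the larger of the mean degree and the square root of the maximal degree. These balance at the scale $\sqrt{\ln n/\ln\ln n}$. Benaych-Georges et al. (2019) treat inhomogeneous graphs.

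On the positive side, the matrix Bernstein inequality (Tropp, 2012) would control the operator norm up to logarithmic factors. We remove these factors by a reduction to a theorem of Seginer (2000). The centring of our threshold is the classical leading term of the integrated squared error of a kernel estimator (Hall, 1984). We know of no earlier necessary condition on the bandwidth for order estimation.

Section 2 recalls the model and the estimator. Section 3 gives finite-sample bounds and the characterization of the bandwidths. Section 4 presents the two lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Order of an HMM and empirical integral operators

### 2.1 Hidden Markov model

We observe $Y_1,\dots,Y_{n+1}$. The hidden chain $X$ is stationary on $\{1,\dots,L\}$, with transition matrix $A$ and stationary law $\pi$. Given $X$, the $Y_t$ are independent and $Y_t$ has density $f_{X_t}$.

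**Assumption 1.** The matrix $A$ is invertible, irreducible and aperiodic. The densities $f_1,\dots,f_L$ are linearly independent and square integrable.

For $2\le p\le\infty$, let $\mathcal M_p$ be the class of models, of any order, that satisfy Assumption 1 and have all $f_\ell\in L^p(\mathbb R^d)$. The class used by Du Roy de Chaumaray et al. (2022) is $\mathcal M_2$.

### 2.2 Integral operators

For $u,v\in L^2(\mathbb R^d)$, write $v\otimes u$ for the operator $\omega\mapsto\langle u,\omega\rangle v$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the operator norm of an operator. The operator whose kernel is the density of $(Y_1,Y_2)$ is
$$T=\sum_{\ell,\ell'}\pi_\ell A_{\ell\ell'}\,f_{\ell'}\otimes f_\ell .$$
Under Assumption 1 it has rank $L$.

A *cell* is a cube $h(a+[0,1)^d)$ with $a\in\mathbb Z^d$, and $C(y)$ is the cell containing $y$. An observation $y$ is smoothed into a function $k_y$.

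**Assumption 2.** One of the following holds.

- *Kernel case:* $k_y=h^{-d}K((\cdot-y)/h)$, where $K$ is a continuous probability density with $K(0)>0$ and $K(u)=O(|u|^{-d-1})$ at infinity. We set $\kappa=\int K^2$.
- *Histogram case:* $k_y=h^{-d}\mathbf 1_{C(y)}$. We set $\kappa=1$.

Put $\phi(y,y')=\langle k_y,k_{y'}\rangle$ and $Sg=\int k_y\,g(y)\,dy$. In both cases,
$$0\le\phi(y,y')\le\phi(y,y)=\kappa h^{-d},\qquad \int\phi(y,y')\,dy'=1,\qquad \|S\|\le1, \tag{1}$$
and $Sg\to g$ in $L^2$ as $h\to0$. The empirical operator and its conditional mean are
$$\hat T=\frac1n\sum_{t=1}^n k_{Y_{t+1}}\otimes k_{Y_t},\qquad \bar T=\mathbb E[\hat T\mid X]=\frac1n\sum_{t=1}^n Sf_{X_{t+1}}\otimes Sf_{X_t}.$$
The rank of $\bar T$ is at most $L$. By the ergodic theorem, $\|\bar T-T\|_{HS}\to0$ in probability when $n\to\infty$ and $h\to0$. In the histogram case, $\hat T$ is the matrix of Lehéricy (2019) for the orthonormal family $h^{-d/2}\mathbf 1_C$.

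### 2.3 Estimator of the order

Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the singular values of $\hat T$. The estimator under study is
$$\hat L(\tau,h)=\operatorname{card}\{\ell:\hat r_\ell>\tau\},\qquad \hat r_\ell^{\,2}=\sum_{j\ge\ell}\hat\sigma_j^2 .$$
A sequence of thresholds $(\tau_n)$ is *consistent on a class* if $\mathbb P(\hat L(\tau_n,h_n)=L)\to1$ for every model of the class. We use the notation
$$D=nh^d,\qquad c_n=\frac{\kappa^2}{nh^{2d}},\qquad b_n=\sqrt{\frac{\ln n}{\ln\ln n}},\qquad \Delta(x,\lambda)=\frac{x}{\ln(1+x/\lambda)} .$$
The function $\Delta$ is increasing in each argument, is homogeneous of degree one, and satisfies $\lambda\le\Delta(x,\lambda)\le\lambda+x$. The positive constants $c_K$ and $C_K$ depend only on $d$ and the kernel.

## 3. Properties of the estimator at small bandwidths

### 3.1 Non-asymptotic results

The first theorem controls overestimation and shows that the leading singular values are governed by the most crowded cells. Let $N_{(1)}\ge N_{(2)}\ge\cdots$ be the ordered cell counts of $Y_1,\dots,Y_n$.

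**Theorem 1.** *Let Assumptions 1 and 2 hold, let $h\le1$, and put $F=\max_\ell\|f_\ell\|$ and $C_F=9F^4+2\sqrt\kappa F^3+6\kappa F^2$.*

*(a) For $0<\alpha<1$ and $\tau^2=c_n+C_F/(\alpha D)$, we have $\mathbb P(\hat L(\tau,h)>L)\le\alpha$.*

*(b) If every $f_\ell$ gives mass at most $q\le1/3$ to every cell, then with probability at least $1-q$,*
$$\|\hat T-\bar T\|^2\le C_K\,\frac{\Delta(\ln(1/q),nq)}{D^2}.$$

*(c) For every sample and every $J\ge1$,*
$$\sum_{j\le J}\hat\sigma_j^2\ge \frac{c_K}{D^2}\sum_{j\le J}N_{(j)} .$$

The finite-sample threshold of Du Roy de Chaumaray et al. (2022, Section 3.1) is $\sqrt{c_n}$ multiplied by a factor larger than $3$ that depends on the mixing time. In part (a), the correction to $c_n$ is additive, and it vanishes as soon as $D\to\infty$. At small bandwidths the difficulty is therefore underestimation.

### 3.2 Asymptotic results

**Theorem 2.** *Let Assumption 2 hold, let $2\le p\le\infty$, and let $h=h_n\to0$. The following statements are equivalent.*

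1. *$\liminf nh^{d(1+1/p)}>0$ if $p<\infty$, or $nh^d/b_n\to\infty$ if $p=\infty$.*
2. *$\|\hat T-T\|\to0$ in probability for every model in $\mathcal M_p$.*
3. *Some deterministic sequence of thresholds is consistent on $\mathcal M_p$.*

*When they hold, the threshold defined by*
$$\tau_n^2=\frac{\kappa^2}{nh^{2d}}+\frac1{\sqrt{nh^d}} \tag{2}$$
*is consistent on $\mathcal M_p$, and every deterministic threshold consistent on $\mathcal M_p$ satisfies $\tau_n^2=\kappa^2/(nh^{2d})+o(1)$.*

The last assertion explains the earlier condition. A consistent deterministic threshold can tend to zero if and only if $nh^{2d}\to\infty$. When $nh^{2d}\to0$, the threshold must diverge, and its square must be correct to within $o(1)$.

Theorem 2 remains true if all densities are required to be supported on $[0,1]^d$, because the counterexamples can be chosen there.

We next consider the rule $\tilde L=\operatorname{card}\{j:\hat\sigma_j>\tau_n\}$, which thresholds individual singular values as in Lehéricy (2019). For histograms on $[0,1]^d$, the number of basis functions is of order $h^{-d}$.

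**Corollary 3.** *Let Assumption 2 hold, let $2\le p<\infty$, and let $h^{-d}=n^{\gamma}$ with $0<\gamma<1$. If $\gamma<p/(p+1)$, then $\tilde L$ with $\tau_n=1/\ln n$ is consistent on $\mathcal M_p$. If $\gamma>p/(p+1)$, no deterministic threshold makes $\tilde L$ consistent on $\mathcal M_p$.*

## 4. Lower bounds beyond the critical bandwidth

### 4.1 Unbounded emission densities

Standard distributions already exhibit the exponent $2/3$. Take $d=1$ and $h=n^{-\beta}$ with $2/3<\beta<1$. Suppose that one emission density is a gamma density with shape $s\in(1/2,\,2-1/\beta)$, which is square integrable. The cell $[0,h)$ then receives a number of observations of order at least $nh^s$. By Theorem 1(c), $\hat\sigma_1^2$ is of order at least $n^{\beta(2-s)-1}\to\infty$. By expansion (4) in Appendix A, the threshold (2) returns $\hat L\le1$ with probability tending to one, whatever the order.

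The next theorem shows that the failure can affect every singular value at once.

**Theorem 4.** *Let Assumption 2 hold, let $2\le p<\infty$, and suppose that $h\to0$, $nh^d/b_n\to\infty$ and $\liminf nh^{d(1+1/p)}=0$. There are a density $\rho\in L^p$ supported on $[0,1]^d$ and integers $n_1<n_2<\cdots$ with the following property.*

*Take any model in $\mathcal M_\infty$, with emission densities $g_1,\dots,g_L$, and any $\varepsilon\in(0,1)$. The model with the same transition matrix and emission densities $(1-\varepsilon)g_\ell+\varepsilon\rho$ belongs to $\mathcal M_p$ and has order $L$. Under this model, at the sample sizes $n=n_i$,*
$$\sup_{j\ge1}\Big|\hat\sigma_j-\sqrt\varepsilon\Big(i-\frac{j}{2i}\Big)_+\Big|\longrightarrow0\quad\text{in probability as } i\to\infty. \tag{3}$$
*No deterministic threshold is consistent for two such models that have the same $\varepsilon$ and orders differing by at least two.*

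The profile in (3) depends on neither $L$, $A$ nor the $g_\ell$. For any fixed precision, one sequence eventually approximates the singular values under all these models. No rule, including a data-driven one, can therefore recover the order from singular values known only to that precision. Inside the range of Theorem 2, by contrast, they converge uniformly to those of $T$.

### 4.2 Bounded emission densities

When $D=O(b_n)$, crowded cells arise by chance under every model.

**Theorem 5.** *Let Assumption 2 hold, let $h\to0$, and restrict $n$ to a subsequence along which $D\le A_0b_n$ for a constant $A_0$. Put*
$$\Lambda_n=1+\frac{\ln n}{\ln(\ln n/D)},\qquad \zeta_n^2=\frac{\Lambda_n}{D^2}.$$
*Then $\zeta_n\ge\min(1,1/A_0)$ for large $n$. For every model in $\mathcal M_2$ and every fixed $J$,*
$$\mathbb P\Big(\sum_{j\le J}\hat\sigma_j^2\ge \frac{c_K}{9}J\zeta_n^2\Big)\to1 .$$
*Moreover, for every $B\ge1$ there is $C=C(K,d,B,A_0)$ such that no deterministic threshold is consistent for two models in $\mathcal M_\infty$ with densities bounded by $B$ and orders $L$ and $L'\ge CL$.*

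## 5. Conclusion

Under the original assumptions on the model, and for the kernels of Assumption 2, the admissible resolution $h^{-d}$ of the integral-operator estimator extends from $o(n^{1/2})$ to $O(n^{2/3})$ and no further. For bounded densities it extends to $o\big(n\sqrt{\ln\ln n/\ln n}\big)$ and no further.

These limits concern the operator $\hat T$ at a given bandwidth. They are not information-theoretic limits for the order, since a larger bandwidth remains available. The equivalence in Theorem 2 is for deterministic thresholds. Theorem 4 also constrains data-driven rules, but it does not exclude those that exploit vanishing differences between singular values.

## Appendix A. Preliminary results

Lemma 6 is quoted. Lemmas 7 to 10 are proved in Appendix C. Assumption 2 is in force throughout.

**Lemma 6** (Seginer, 2000). *There is an absolute constant $C$ with the following property. If $G$ is an $N\times N$ matrix with i.i.d. centred entries and $m$ is an integer with $1\le m\le\ln N$, then*
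$$\mathbb E\|G\|^{2m}\le C^{m}\Big[\mathbb E\max_i\Big(\sum_jG_{ij}^2\Big)^m+\mathbb E\max_j\Big(\sum_iG_{ij}^2\Big)^m\Big].$$

**Lemma 7.** *Let $N\ge3$ and $m=\lfloor\ln N\rfloor$. Let $G_n=\sum_{t\le n}\epsilon_te_{J_t}e_{I_t}^\top$, where the $\epsilon_t$ are uniform signs, the $I_t$ and $J_t$ are uniform on $\{1,\dots,N\}$, and all are independent. Then, for an absolute constant $C$,*
$$\mathbb E\operatorname{tr}(G_n^\top G_n)^m\le\big(C\Delta(m,n/N)\big)^m .$$

**Lemma 8.** *Let $Y_1,\dots,Y_{n+1}$ be independent and let $\mathcal I\subset\{1,\dots,n\}$. Suppose that for $t\in\mathcal I$, each of $Y_t$ and $Y_{t+1}$ falls in any given cell with probability at most $q\le1/3$. Put $Z_t=k_{Y_{t+1}}\otimes k_{Y_t}$. With probability at least $1-q$,*
$$\Big\|\frac1n\sum_{t\in\mathcal I}(Z_t-\mathbb EZ_t)\Big\|^2\le C_K\frac{\Delta(\ln(1/q),nq)}{D^2}.$$
*The right side tends to zero if $q=Bh^d$ with $B$ fixed, $h\to0$ and $D/b_n\to\infty$.*

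**Lemma 9.** *Under the conditions of Theorem 1,*
$$\mathbb E\big|\,\|\hat T-\bar T\|_{HS}^2-c_n\big|\le \frac{C_F}D,\qquad \mathbb E\langle\hat T-\bar T,\bar T\rangle_{HS}^2\le \frac{3\kappa F^6}D .$$
*Consequently, for every model in $\mathcal M_2$, every $h\to0$ and every $\ell$,*
$$\hat r_\ell^{\,2}=c_n+\|T\|_{HS}^2-\sum_{j<\ell}\hat\sigma_j^2+o_P(1)+O_P(D^{-1/2}+D^{-1}). \tag{4}$$

**Lemma 10.** *In the setting of Theorem 5, $\mathbb P(N_{(J)}\ge\Lambda_n/9)\to1$ for every model in $\mathcal M_2$ and every fixed $J$.*

## Appendix B. Proofs of the main results

### Proof of Theorem 1

Since $\bar T$ has rank at most $L$, the Eckart–Young theorem gives $\hat r_{L+1}^{\,2}\le\|\hat T-\bar T\|_{HS}^2$. Part (a) follows from Lemma 9 and Markov's inequality. Part (b) is Lemma 8, applied conditionally on $X$.

For (c), Assumption 2 provides $c>0$ such that $\int_{C(y)}k_y\ge c$ for all $y$ and $h$. Let $C$ be a cell containing $N_C$ of the points $Y_1,\dots,Y_n$, and let $u_C=h^{-d/2}\mathbf 1_C$. All terms of
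$$\|\hat Tu_C\|^2=\frac1{n^2}\sum_{s,t}\langle k_{Y_s},u_C\rangle\langle k_{Y_t},u_C\rangle\,\phi(Y_{s+1},Y_{t+1})$$
are non-negative. Keeping those with $s=t$ and $Y_t\in C$ gives $\|\hat Tu_C\|^2\ge c^2\kappa N_C/D^2$. The $u_C$ are orthonormal, so Ky Fan's maximum principle, applied to the $J$ most crowded cells, proves (c). ∎

### Proof of Theorem 2

The necessity part uses Theorems 4 and 5, whose proofs do not rely on Theorem 2.

*Statement 1 implies statement 2.* It suffices to show that $\|\hat T-\bar T\|\to0$ in probability. For $p=\infty$, this is the last assertion of Lemma 8.

Let $p<\infty$. By Hölder's inequality and the absolute continuity of $\int f_\ell^p$, the largest mass $q_h$ of a cell under the $f_\ell$ is $o(h^{d(1-1/p)})$. Apply Theorem 1(b) with $q=\max(q_h,1/n)$. We have
$$\frac{\Delta(\ln(1/q),nq)}{D^2}\le\frac{nq_h+1+\ln n}{D^2}=o\Big(\frac1{nh^{d(1+1/p)}}\Big)+\frac{1+\ln n}{D^2}. \tag{5}$$
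Under statement 1, $D$ is at least of order $n^{1/(p+1)}$, so both terms tend to zero.

*Statement 1 implies statement 3.* We have $D\to\infty$, and statement 2 gives $\hat\sigma_j\to\sigma_j(T)$ in probability. Hence (4) becomes
$$\hat r_\ell^{\,2}=c_n+\sum_{j\ge\ell}\sigma_j(T)^2+o_P(1). \tag{6}$$
Since $\sigma_L(T)>0$, the threshold (2) underestimates with probability tending to zero. By Theorem 1(a), it overestimates with probability at most $C_FD^{-1/2}$.

*Uniqueness of the threshold.* Apply (6) with $\ell=2,3$ to a bounded model of order two. Consistency forces
$$0\le\liminf(\tau_n^2-c_n)\le\limsup(\tau_n^2-c_n)\le\sigma_2(T)^2 .$$
Taking $A$ close to a matrix of rank one makes $\sigma_2(T)$ arbitrarily small.

*If statement 1 fails, so do statements 2 and 3.* Suppose first that $D/b_n\not\to\infty$, so that Theorem 5 applies along a subsequence. For large $J$, its lower bound on $\sum_{j\le J}\hat\sigma_j^2$ exceeds $\|T\|_{HS}^2+1$, which excludes statement 2. Its last assertion excludes statement 3, because models with densities bounded by $2$ exist for every order. For example, take $f_\ell(y)=1+\cos(2\pi\ell y_1)$ on $[0,1]^d$ and $A=\frac12I+\frac1{2L}\mathbf 1\mathbf 1^\top$.

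If $D/b_n\to\infty$, then $p<\infty$ and Theorem 4 applies. It excludes statement 3 directly, and it excludes statement 2 because $\hat\sigma_1\to\infty$ along $(n_i)$. ∎

### Proof of Corollary 3

If $\gamma<p/(p+1)$, the bound (5) decays as a power of $n$. Therefore $\hat\sigma_{L+1}\le\|\hat T-\bar T\|=o_P(1/\ln n)$, while $\hat\sigma_L\to\sigma_L(T)>0$ in probability.

If $p/(p+1)<\gamma<1$, statement 2 of Theorem 2 still holds on $\mathcal M_\infty$. Consistency for bounded models of order two with arbitrarily small $\sigma_2(T)$ then forces $\tau_n\to0$. By (3), $\tilde L\to\infty$ in probability along $(n_i)$ under the models of Theorem 4. ∎

### Proof of Theorem 4

We construct $\rho$ in stages. Stage $i$ adds $i^2$ narrow peaks, and each peak produces two singular values of prescribed size at the sample size $n_i$.

**Step 1: the peaks.** Put $n_0=1$. Suppose that $n_1,\dots,n_{i-1}$ and bounded non-negative functions $\rho_1,\dots,\rho_{i-1}$ have been chosen. In Steps 1 to 3, $i$ is fixed and $n\to\infty$ along a subsequence on which $nh^{d(1+1/p)}\to0$.

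Fix $i^2$ distinct points of $(0,1)^d$, and let $z_r$ be the centre of the cell containing the $r$-th point. Let $Q_r$ be the cube of side $\delta_ih$ centred at $z_r$. By scaling and the continuity of translations in $L^2$, we can choose $\delta_i\in(0,1)$, independent of $h$, so that
$$\|k_y-k_{z_r}\|\le i^{-3}\sqrt{\kappa h^{-d}}\qquad(y\in Q_r). \tag{7}$$
In the histogram case the left side is zero. For $1\le r\le i^2$, set
$$a_r=i-\frac{r-1}i,\qquad \mu_r=\frac{a_r^2\,nh^{2d}}{\kappa^2},\qquad \mu=\sum_r\mu_r,\qquad \rho_i=\sum_r\mu_r\frac{\mathbf 1_{Q_r}}{|Q_r|}.$$
Since $p\ge2$, we have $nh^{3d/2}\to0$. We also have $D\to\infty$. It follows that
$$n\mu_r\to\infty,\qquad h^{-d}\mu^2\to0,\qquad \|\rho_i\|_p\le\mu(\delta_ih)^{-d(1-1/p)}\to0,\qquad \|\rho_i\|_\infty\to\infty. \tag{8}$$

Let $\rho^{(i)}$ be $\rho_1+\dots+\rho_i$ plus the multiple of $\mathbf 1_{[0,1]^d}$ that makes it a density. The choices in Step 4 keep this multiple non-negative. We first study the emission densities $(1-\varepsilon)g_\ell+\varepsilon\rho^{(i)}$ with $\max_\ell\|g_\ell\|_\infty\le i$. All limits in Steps 2 and 3 are uniform in these $g_\ell$, in $L$, in $\varepsilon$ and in the hidden path.

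**Step 2: decomposition of $\hat T$.** Generate the sample using i.i.d. labels $\eta_t$, independent of $X$. With probability $\varepsilon\mu_r$, the label is $r$ and $Y_t$ is uniform on $Q_r$. Otherwise the label is $0$ and $Y_t$ has density $f^0_{X_t}$, where
$$f_\ell^0=\frac{(1-\varepsilon)g_\ell+\varepsilon(\rho^{(i)}-\rho_i)}{1-\varepsilon\mu}\le B_i:=2\Big(i+1+\sum_{i'<i}\|\rho_{i'}\|_\infty\Big).$$
Split the sum defining $\hat T$ according to $(\eta_t,\eta_{t+1})$.

*Both labels are zero.* Apply Lemma 8 conditionally on $X$ and the labels. This part equals $R+o_P(1)$ in operator norm, where
$$R=\frac1n\sum_{t:\,\eta_t=\eta_{t+1}=0}Sf^0_{X_{t+1}}\otimes Sf^0_{X_t},\qquad \operatorname{rank}R\le L,\qquad \|R\|\le\max_\ell\|f^0_\ell\|^2 .$$

*Both labels are non-zero.* The expected norm of this part is at most $\kappa h^{-d}\mu^2$, which tends to zero.

*Exactly one label is non-zero.* Define
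$$u_r=\frac{k_{z_r}}{\sqrt{\kappa h^{-d}}},\qquad v_r=\frac{\sqrt{\kappa h^{-d}}}n\sum_{t:\,\eta_t=r,\ \eta_{t+1}=0}k_{Y_{t+1}},\qquad w_r=\frac{\sqrt{\kappa h^{-d}}}n\sum_{t:\,\eta_t=0,\ \eta_{t+1}=r}k_{Y_t}.$$
Replacing each observation with label $r$ by $z_r$ turns this part into
$$H=\sum_r(v_r\otimes u_r+u_r\otimes w_r).$$
Expand the squared Hilbert–Schmidt norm of each of the two replacement errors, and use (7) and $\phi\ge0$. The total error has norm at most
$$i^{-3}\Big(\Big\|\sum_rv_r\Big\|+\Big\|\sum_rw_r\Big\|\Big). \tag{9}$$

**Step 3: singular values of $H$.** Let $\nu$ be the number of non-zero labels, and let $\nu_r$ be the number of terms in $v_r$. Then $\mathbb E\nu^2=O(n^2\mu^2)$. The variable $\nu_r$ has mean $n\varepsilon\mu_r(1-\varepsilon\mu)$ and variance at most $3n\mu_r$, so $\nu_r/(n\mu_r)=\varepsilon+o_P(1)$.

In $\langle v_r,v_s\rangle$, the terms with equal time indices contribute $\mathbf 1_{r=s}\,a_r^2\nu_r/(n\mu_r)$. The other terms are non-negative. By (1) and (8), their total expectation is at most $\kappa h^{-d}n^{-2}B_i\,\mathbb E\nu^2\to0$.

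Likewise, $\langle v_r,u_s\rangle$ is non-negative with expectation at most $B_i\mu\to0$. Finally, $\langle u_r,u_s\rangle\to\mathbf 1_{r=s}$, because $|z_r-z_s|/h\to\infty$ for $r\ne s$. The same statements hold with $w_r$ in place of $v_r$.

Write $H=UV^*$, where $U$ has columns $(v_r)_r,(u_r)_r$ and $V$ has columns $(u_r)_r,(w_r)_r$. We have shown that
$$U^*U=\operatorname{diag}\big((\varepsilon a_r^2)_r,(1)_r\big)+o_P(1),\qquad V^*V=\operatorname{diag}\big((1)_r,(\varepsilon a_r^2)_r\big)+o_P(1).$$
The non-zero singular values of $H$ are those of $(U^*U)^{1/2}(V^*V)^{1/2}$. Up to $o_P(1)$, they are therefore the numbers $\sqrt\varepsilon\,a_r$, each taken twice. Moreover, $\sum_ra_r^2\le i^4$, so (9) is at most $2/i+o_P(1)$.

By (1), $0\le\langle k_y,Sf^0_\ell\rangle\le B_i$ for every $y$. Hence $\langle u_r,Sf_\ell^0\rangle\to0$. Also, $\langle v_r,Sf_\ell^0\rangle$ and $\langle w_r,Sf_\ell^0\rangle$ are at most $B_i\sqrt{\kappa h^{-d}}\,\nu/n=o_P(1)$. It follows that $\|H^*R\|$ and $\|HR^*\|$ are $o_P(1)$.

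**Step 4: choice of $n_i$.** Put $s_j=\sqrt\varepsilon\,(i-j/(2i))_+$. Choose $n_i>n_{i-1}$ so large that
$$\|\rho_i\|_p\le2^{-i},\qquad \int\rho_i\le\frac{2^{-i}}{n_{i-1}+1},\qquad \|\rho_i\|_\infty\ge i,$$
and that, with probability at least $1-1/i$,
$$\|\hat T-H-R\|\le\frac3i,\qquad \sup_j|\sigma_j(H)-s_j|\le\frac2i,\qquad \|HR^*\|+2\|H^*R\|\le\frac1{i^2}. \tag{10}$$

Let $\rho$ be the $L^p$ limit of the $\rho^{(i)}$. It is an unbounded density. In any linear relation between the functions $(1-\varepsilon)g_\ell+\varepsilon\rho$, the coefficients must therefore sum to zero. They then vanish by the independence of the $g_\ell$. The contaminated model thus lies in $\mathcal M_p$ and has order $L$.

At sample size $n_i$, replacing $\rho^{(i)}$ by $\rho$ changes the law of the sample by at most $(n_i+1)\sum_{i'>i}\int\rho_{i'}\le2^{-i}$ in total variation. It suffices to prove (3) with $\rho^{(i)}$.

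**Step 5: conclusion.** Fix the $g_\ell$ and $\varepsilon$, take $i$ large, and work on the event (10). Since $\operatorname{rank}R\le L$, Weyl's inequalities give
$$\sigma_j(H+R)\ge\sigma_{j+L}(H)\quad(j\ge1),\qquad \sigma_j(H+R)\le\sigma_{j-L}(H)\quad(j>L).$$
For $j\le L$ we bound the norm. The operator $H^*H+R^*R$ has the same norm as the block operator $\begin{pmatrix}HH^*&HR^*\\RH^*&RR^*\end{pmatrix}$. Consequently,
$$\|H+R\|^2\le\max(\|H\|,\|R\|)^2+\|HR^*\|+2\|H^*R\| .$$
Since $\|\rho^{(i)}\|_2\le\|\rho^{(i)}\|_p\le2$, the norm of $R$ is bounded independently of $i$, whereas $\|H\|\to\infty$. Thus $\|H+R\|\le\|H\|+1/i$ for large $i$.

Consecutive values $s_j$ differ by at most $1/(2i)$. Combining the bounds gives $\sup_j|\hat\sigma_j-s_j|\le(6+L/2)/i$, which proves (3).

By (3) and (4), $\hat r_\ell^{\,2}=c_n-(\ell-1)\varepsilon i^2+o_P(i^2)$ at $n=n_i$, for each fixed $\ell$. Consistency at order $L$ therefore forces every limit point of $(c_n-\tau_n^2)/(\varepsilon i^2)$, finite or not, into $[L-1,L]$. These intervals are disjoint for orders differing by at least two. ∎

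### Proof of Theorem 5

Take $n$ large. If $D\le1$, then $\zeta_n\ge1$. If $D\ge1$, then $\Lambda_n\ge b_n^2$, so $\zeta_n\ge1/A_0$. The lower bound on $\sum_{j\le J}\hat\sigma_j^2$ follows from Theorem 1(c) and Lemma 10.

Suppose that the densities are bounded by $B$, and take $q=Bh^d$. For large $n$,
$$\tfrac12\ln n\le\ln(1/q)\le\ln n+\ln(\ln n/D),\qquad \ln\Big(1+\frac{\ln(1/q)}{nq}\Big)\ge\tfrac12\ln(\ln n/D).$$
Hence $\Delta(\ln(1/q),nq)\le2\Lambda_n$. Since $\|\bar T\|\le B$, Theorem 1(b) gives $\hat\sigma_1\le B+\sqrt{2C_K}\,\zeta_n$ with probability tending to one.

The error terms in (4) are $o_P(\zeta_n^2)$, because $\zeta_n$ is bounded below and $(D^{3/2}+D)/\Lambda_n\to0$. For the latter limit, use $\Lambda_n\ge1$ when $D\le1/\ln n$, and $\Lambda_n\ge b_n^2/2$ otherwise.

We also have $\|T\|_{HS}\le B$. There is therefore a constant $C_1=C_1(K,d,B,A_0)$ such that, with probability tending to one,
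$$\hat r_{L+1}^{\,2}\ge c_n-C_1L\zeta_n^2$$
under the model of order $L$, and
$$\hat r_{L'}^{\,2}\le c_n+\Big(C_1-\frac{c_K}9(L'-1)\Big)\zeta_n^2$$
under the model of order $L'$. Consistency requires $\tau_n\ge\hat r_{L+1}$ under the first model and $\tau_n<\hat r_{L'}$ under the second, both with probability tending to one. This is impossible when $c_K(L'-1)>9C_1(L+1)$. ∎

## Appendix C. Proofs of the preliminary lemmas

### Proof of Lemma 7

Call a tuple $(t_1,\dots,t_{2m})$ *even* if each value occurs an even number of times. With $t_{2m+1}=t_1$,
$$\mathbb E\operatorname{tr}(G_n^\top G_n)^m=\sum_{\text{even tuples}}\mathbb P\big(J_{t_{2i-1}}=J_{t_{2i}},\ I_{t_{2i}}=I_{t_{2i+1}}\ \text{for all } i\le m\big). \tag{11}$$
This quantity increases with $n$. Let $\Pi$ be an independent Poisson variable with mean $n$, and put $G=G_\Pi$. Since $\mathbb P(\Pi\ge n)\ge1/2$, the quantity (11) is at most $2N\,\mathbb E\|G\|^{2m}$.

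The entries of $G$ are i.i.d. and symmetric. Put $W=\sum_jG_{1j}^2$ and $\lambda=n/N$. By Lemma 6, (11) is at most $4N^2C^m\,\mathbb EW^m$. Since $N\le e^{m+1}$, it remains to show that
$$(\mathbb EW^m)^{1/m}\le64\,\Delta(m,\lambda). \tag{12}$$

The even cumulants of $G_{11}$ equal $\lambda/N$ and the odd ones vanish. A set of size $2r$ has at most $b^{2r}/b!$ partitions into $b$ blocks. Thus, for $r\le m$,
$$N\,\mathbb EG_{11}^{2r}\le\lambda\sum_{b=1}^r\frac{b^{2r}}{b!}\Big(\frac\lambda N\Big)^{b-1}.$$
Since $N\ge e^m$ and $m\le e^{m/2}$, we have $\lambda/N\le(1+\lambda/m)e^{-r/2}$. Also, $b^2e^{-(b-1)/2}\le4$ for all $b\ge1$. The right side is therefore at most $2\lambda\,4^r(1+\lambda/m)^{r-1}$. With $\theta=32(1+\lambda/m)$, this yields
$$N\,\mathbb EG_{11}^{2r}\le\lambda\theta^{r-1}$$
for $2\le r\le m$. For $r=1$ the same bound holds with equality.

Expand $W^m$ over the partitions $\mathcal P$ of $\{1,\dots,m\}$. We obtain
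$$\mathbb EW^m\le\sum_{\mathcal P}\lambda^{|\mathcal P|}\theta^{m-|\mathcal P|}=\theta^m\,\mathbb EP^m,$$
where $P$ is Poisson with mean $x=\lambda/\theta$. As in Ahle (2022), the inequality $P^m\le(m/(es))^me^{sP}$ with $s=\ln(1+m/x)$ gives $\mathbb EP^m\le\Delta(m,x)^m$. Hence
$$(\mathbb EW^m)^{1/m}\le\frac{\theta m}{\ln(1+\theta m/\lambda)}.$$
If $\lambda\le m$, then $1\le\theta\le64$ and (12) follows. If $\lambda>m$, then $32\lambda\le\theta m\le64\lambda$, so the right side is at most $64\lambda\le64\Delta(m,\lambda)$. ∎

### Proof of Lemma 8

Let $N=\lfloor1/q\rfloor$ and $m=\lfloor\ln N\rfloor$. Treat the even and odd elements of $\mathcal I$ separately. Within one parity, all the variables $Y_t,Y_{t+1}$ are independent. By symmetrization, at the cost of a factor $2$, it suffices to bound the $L^{2m}$ norm of $\|\sum_t\epsilon_tZ_t\|$, where the $\epsilon_t$ are independent uniform signs.

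For $a\in\mathbb Z^d$, let $k_y^a=k_y\mathbf 1_{C(y)+ha}$. By Assumption 2, $\|k_y^a\|\le h^{-d/2}\gamma_a$ for a summable family $(\gamma_a)$ depending only on $d$ and the kernel. For fixed $a$, the functions $k_y^a$ and $k_{y'}^a$ are orthogonal unless $C(y)=C(y')$.

Fix $a$ and $a'$, and put $V=\sum_t\epsilon_t\,k^{a'}_{Y_{t+1}}\otimes k^a_{Y_t}$. Let $I_t=C(Y_t)$ and $J_t=C(Y_{t+1})$. Expanding $\operatorname{tr}(V^*V)^m$ shows that $\mathbb E\|V\|^{2m}$ is at most $(h^{-d}\gamma_a\gamma_{a'})^{2m}$ times the sum on the right side of (11), formed with these $I_t$ and $J_t$.

Each event in that sum requires the variables within certain disjoint groups to coincide. A group of $r$ independent variables does so with probability at most $q^{r-1}\le N^{-(r-1)}$, and the last quantity is the probability for uniform variables on $N$ points. Lemma 7 therefore gives
$$(\mathbb E\|V\|^{2m})^{1/(2m)}\le h^{-d}\gamma_a\gamma_{a'}\big(C\Delta(m,n/N)\big)^{1/2}.$$
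Sum over $a$, $a'$ and the two parities, divide by $n$, and use $\Delta(m,n/N)\le2\Delta(\ln(1/q),nq)$. By Markov's inequality, the norm exceeds $e^2$ times this moment bound with probability at most $e^{-4m}\le q$. This proves the inequality.

For the last assertion, $q\ge1/n$ for large $n$, so the numerator is at most $\Delta(\ln n,BD)$. If $D\ge(\ln n)^{2/3}$, this is at most $BD+\ln n=o(D^2)$. Otherwise it is at most $\ln n/\ln((\ln n)^{1/3}/B)=O(b_n^2)=o(D^2)$. ∎

### Proof of Lemma 9

Work conditionally on $X$, with Hilbert–Schmidt inner products for operators. Put $M=\kappa h^{-d}$ and
$$Z_t=k_{Y_{t+1}}\otimes k_{Y_t},\qquad \bar Z_t=\mathbb EZ_t,\qquad \xi_t=Z_t-\bar Z_t .$$
All inner products among the $Z_t$ and $\bar Z_t$ are non-negative, and $\|\bar Z_t\|_{HS}\le F^2$.

The functions $\psi_\ell(y)=\langle k_y,Sf_\ell\rangle$ satisfy $0\le\psi_\ell\le\sqrt MF$ and $\mathbb E\psi_\ell(Y_t)\le F^2$. Together with (1), this gives, for $s\ne t$,
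$$\mathbb E\,\psi_\ell(Y_t)\psi_{\ell'}(Y_t)\le\sqrt MF^3,\qquad \mathbb E\,\phi(Y_s,Y_t)^2\le MF^2. \tag{13}$$

We split $\|\hat T-\bar T\|_{HS}^2=n^{-2}\sum_{s,t}\langle\xi_s,\xi_t\rangle$ into three parts.

- For $s=t$, we have $\|Z_t\|_{HS}^2=M^2$, so $\mathbb E|\langle\xi_t,\xi_t\rangle-M^2|\le3F^4$.
- For $|s-t|=1$, integrating out the two outer observations and using (13) gives $\mathbb E\langle Z_s,Z_t\rangle\le\sqrt MF^3$. Hence $\mathbb E|\langle\xi_s,\xi_t\rangle|\le\sqrt MF^3+3F^4$.
- For $|s-t|\ge2$, independence and (13) give $\mathbb E\langle\xi_s,\xi_t\rangle^2\le\mathbb E\langle Z_s,Z_t\rangle^2\le M^2F^4$. Two such terms, indexed by $(s,t)$ and $(s',t')$, are orthogonal unless both $s'$ and $t'$ lie within distance one of $\{s,t\}$. Their sum therefore has second moment at most $36n^2M^2F^4$.

Since $c_n=M^2/n$ and $h\le1$, the first bound follows.

Next, $\langle\hat T-\bar T,\bar T\rangle=n^{-1}\sum_s\langle\xi_s,\bar T\rangle$ is an average of centred, one-dependent variables. By Jensen's inequality and (13), $\mathbb E\langle Z_s,\bar T\rangle^2\le\max_t\mathbb E\langle Z_s,\bar Z_t\rangle^2\le MF^6$. This gives the second bound.

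Finally, (4) follows from $\hat r_\ell^{\,2}=\|\hat T\|_{HS}^2-\sum_{j<\ell}\hat\sigma_j^2$, by expanding $\|\hat T\|_{HS}^2$ around $\bar T$ and using $\|\bar T-T\|_{HS}=o_P(1)$. ∎

### Proof of Lemma 10

Let $r=\lfloor(\Lambda_n-1)/4\rfloor$, so that $\max(r,1)\ge\Lambda_n/9$. The points $Y_1,\dots,Y_J$ occupy distinct cells with probability tending to one, which settles the case $r=0$. Suppose that $r\ge1$.

The histogram approximations of each $f_\ell$ converge to $f_\ell$ in $L^1$. There is therefore $c_0>0$, depending on the model, such that for small $h$ each $f_\ell$ gives mass at least $c_0h^d$ to each of at least $c_0h^{-d}$ cells.

Condition on $X$, and choose a state visited at least $n/L$ times up to time $n$. Its observations are i.i.d. With probability tending to one, they can be coupled to contain an i.i.d. sample whose size is Poisson with mean $n/(2L)$. The cell counts of this sample are independent Poisson variables. At least $c_0n/D$ of them have mean at least $cD$, for some $c\in(0,1)$ depending on the model.

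For large $n$, we have $r\le\ln n$ and $r\ln(\ln n/D)\le\frac14\ln n$. Each of these counts thus reaches $r$ with probability at least
$$e^{-D}\Big(\frac{cD}{r}\Big)^r\ge e^{-D}\exp\big(-2r\ln(\ln n/D)\big)\ge e^{-D}n^{-1/2}.$$
The number of cells that reach $r$ dominates a binomial variable with mean at least $c_0\sqrt n\,e^{-D}/D$. Since $D\le\sqrt{\ln n}$ for large $n$, this mean tends to infinity. Hence at least $J$ cells reach $r$ with probability tending to one. ∎
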